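# Bounded Pitch Relaxations of the Line Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line cut constraints of the line connectivity problem have right-hand side 1 and are known to be separable in polynomial time. This paper extends that theorem to every fixed right-hand side $k$ in the following sense. For an instance of size $N$, we construct a relaxation with an extended formulation of size $N^{O(k)}$. It implies all valid inequalities with nonnegative integer coefficients and right-hand side at most $k$ and, more generally, all those of pitch at most $k$. Whenever one of them is violated, we find a violated valid inequality, possibly of larger pitch, in polynomial time for fixed $k$. The exponent $O(k)$ is optimal under the Exponential Time Hypothesis. We also approximate the Chvátal closures of fixed rank.

## 1 Introduction

An instance of the *line connectivity problem* (LCP) of Borndörfer, Neumann, and Pfetsch [6] consists of an undirected graph $G=(V,E)$, whose nodes we call *stations*, a set $T\subseteq V$ of at least two *terminals*, and a set $L$ of simple paths, the *lines*, with costs $C\in\mathbb{Q}^L_+$. Let $H$ be the bipartite graph on $V\cup L$ that joins each line to its stations. The *size* $N$ of the instance is the number of nodes plus the number of edges of $H$. A set $F\subseteq L$ is *feasible* if $T$ lies in one component of $H[V\cup F]$, and the task is to find a cheapest feasible set. We assume that $L$ is feasible. The convex hull of the incidence vectors $\chi^F$ of the feasible sets is denoted by $P_{\mathrm{LCP}}$, and we write $a(F)=\sum_{\ell\in F}a_\ell$.

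The feasible sets are characterized by the *line cut constraints*

$$x(L_{\delta(W)})\ge 1,\qquad W\subseteq V,\quad \emptyset\ne W\cap T\ne T,$$

where $L_{\delta(W)}$ consists of the lines that visit both $W$ and $V\setminus W$. The main theorem of [6] separates these constraints in polynomial time; see Chekuri and Quanrud [7] for a faster randomized algorithm for the underlying hypergraph cut problem. If $P_{\mathrm{LCP}}$ is full dimensional, the line cut constraints account for all nontrivial facets with integer coefficients and right-hand side 1, see [2] and [6, Corollary 4.1].

Larger right-hand sides occur in the *line partition inequalities* of [6]. Given a partition of $V$ into $m\ge2$ parts, each containing a terminal, such an inequality reads $a^{\mathsf T}x\ge m-1$, where $a_\ell+1$ is the number of parts visited by $\ell$. Their separation is NP-hard already for graphs [13]. Borndörfer, Karbstein, and Pfetsch [5] use a directed formulation to separate a superclass of them in polynomial time.

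We obtain a result of the same type for *all* inequalities with bounded right-hand side. Let $a^{\mathsf T}x\ge\beta$, with $a\ge0$ and $\beta>0$, be valid for $P_{\mathrm{LCP}}$. Following Bienstock and Zuckerberg [3], we say that it has *pitch at most $k$* if any $k$ distinct lines with positive coefficients have coefficient sum at least $\beta$. This holds in particular if $a$ is integral and $\beta\le k$. We consider the following problem.

> **$k$-separation.** Given $x^*\in\mathbb{Q}^L_+$, either find a valid inequality with nonnegative coefficients that $x^*$ violates, or correctly assert that $x^*$ satisfies every valid inequality of pitch at most $k$.

The inequality that is found may have pitch larger than $k$. Our main result, Theorem 3.6, solves $k$-separation in polynomial time for every fixed $k$, with no restriction on the graph, the number of terminals, or the length of the lines. It uses a relaxation with an extended formulation of size $N^{O(k)}$. For $k=1$ this relaxation is the one defined by the line cut constraints.

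For set covering problems with an explicit list of constraints, such relaxations are due to Bienstock and Zuckerberg [3], see also Mastrolilli [15]. Their size is polynomial in the number of constraints, which is exponential for LCP. The closest earlier result that we know is that of Fiorini, Huynh, and Weltge [11], who replace the list by a monotone Boolean formula. With the standard formulas for connectivity, their method gives size $N^{O(k\log N)}$. No choice of formula makes their bound polynomial, because monotone formulas for $(s,t)$-connectivity need size $N^{\Omega(\log N)}$, see [14].

We take from [11] the idea of alternating intersections and convex hulls. We also use the classical decomposition of a Steiner tree into paths between terminals and branch nodes, see [10]. The new ingredient is a potential argument. It shows that a root and $2k-1$ adaptively chosen terminals suffice to prove an integer inequality with right-hand side $k$.

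Section 2 shows which limits a result of this kind must respect. The relaxation and the separation algorithm follow in Section 3. Section 4 compares the relaxation with known inequalities and with Chvátal closures.

## 2 Complexity of Separation

We first explain why the returned inequality is allowed to lie outside the class, and why the exponent grows with $k$. Part 1 below is essentially the hardness result for partition inequalities of [13]. We write $\langle x^*\rangle$ for the encoding length of $x^*$.

**Proposition 2.1.**

1. *It is NP-hard to decide whether a given point violates a valid inequality $a^{\mathsf T}x\ge2$ with $a\in\mathbb{Z}^L_+$. This holds even if $|T|=3$ and the point satisfies all line cut constraints.*
2. *Unless the Exponential Time Hypothesis (ETH) fails, $k$-separation cannot be solved in time $f(k)\,(N+\langle x^*\rangle)^{o(k)}$ for any computable function $f$, even if $T=V$.*

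*Proof.* 1. It is NP-complete to decide whether three terminals of a graph can be pairwise separated by deleting fewer than $m$ edges [9]. We may assume that $m\ge1$ and that the terminals are pairwise nonadjacent. Add a triangle on the terminals and make every edge a line. Let $x^*$ be $1/2$ on the triangle and $1/(2m)$ elsewhere. Every line cut contains two triangle edges, so the line cut constraints hold.

If fewer than $m$ original edges separate the terminals, then some line partition inequality with three parts has left-hand side less than $3/2+1/2$. It is therefore violated.

Conversely, let $a^{\mathsf T}x\ge2$ with $a\in\mathbb{Z}^L_+$ be valid and violated, and let $Z$ be the set of edges with coefficient 0. By validity, the terminals lie in two or three components of $(V,Z)$. Suppose they lie in two, and take terminals $s,t$ from different ones. Any $(s,t)$-path together with $Z$ is feasible, so the path has $a$-weight at least 2. The two $(s,t)$-paths in the triangle then give $a^{\mathsf T}x^*\ge2$, a contradiction.

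Hence the terminals lie in three components. The support of $a$ contains the triangle and a set of $m'$ original edges that separates the terminals pairwise. Now $2>a^{\mathsf T}x^*\ge 3/2+m'/(2m)$ gives $m'<m$.

2. Under ETH, one cannot decide in time $f(k)\,n^{o(k)}$ whether a graph with $n\ge k$ nodes has a dominating set of size at most $k-1$, see [8]. We apply the set covering construction of [6]. The stations are the $n$ nodes and a new station $o$, and all of them are terminals. For each of the $n$ nodes there is a line that starts in $o$ and runs through the closed neighborhood of the node. Feasible sets correspond to dominating sets, and $N=O(n^2)$. Put

$$X=\{x\in P_{\mathrm{LCP}}+\mathbb{R}^L_+ \mid x(L)\le k-\tfrac12\}.$$

If a feasible set $F$ with $|F|\le k-1$ exists, then $X$ contains the cube $\chi^F+[0,1/(2n)]^L$.

Run the central-cut ellipsoid method [12, Theorem 3.2.1], starting from the ball of radius $k$ around the origin. As long as each center is separated from $X$, the method reaches an ellipsoid of volume less than $(2n)^{-n}$ that contains $X$. The number of centers and their encoding lengths are polynomial in $n$. We cut off a center directly if it violates $x\ge0$ or $x(L)\le k-\frac12$. Otherwise we call the $k$-separation algorithm.

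If some call returns no inequality, then $x(L)\ge k$ is not valid, and we stop with the answer that the dominating set exists. If every call returns an inequality, then $X$ is too small to contain the cube, and the dominating set does not exist. The assumed running time would thus contradict ETH. $\square$

## 3 An Extended Formulation

For a finite set $M$, call a nonempty set $Q\subseteq\mathbb{R}^M_+$ a *dominant* if $Q+\mathbb{R}^M_+=Q$. A *description* of $Q$ is a representation

$$Q=\{By\mid Ay=b,\ y\ge0\},$$

where $A$ and $b$ have entries in $\{0,\pm1\}$ and $B$ has entries in $\{0,1\}$. Its *size* is the number of variables plus the number of equations. The following lemma is standard; the convex hull part is due to Balas [1].

**Lemma 3.1.** *Let $Q_1,\dots,Q_q\subseteq\mathbb{R}^M_+$ be dominants with descriptions of sizes $s_1,\dots,s_q$. Then $\bigcap_iQ_i$ and $\operatorname{conv}\bigcup_iQ_i$ are dominants with descriptions of size at most $\sum_i(s_i+|M|+2)$.*

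*Proof.* Both sets are closed under adding nonnegative vectors and contain all sufficiently large vectors. Let $(A_i,b_i,B_i)$ describe $Q_i$. The intersection is the set of vectors $B_1y_1$ with $y_i\ge0$ and $A_iy_i=b_i$ for all $i$, and $B_iy_i=B_1y_1$ for $i\ge2$.

For the convex hull, consider the vectors $\sum_iB_iy_i$ with

$$A_iy_i=\lambda_ib_i,\qquad y_i\ge0,\qquad \lambda_i\ge0,\qquad \textstyle\sum_i\lambda_i=1.$$

Every point of the convex hull has this form. Conversely, the terms with $\lambda_i>0$ sum to a point of the convex hull, and the remaining terms are nonnegative. $\square$

Until the end of Proposition 3.4 we fix a root $r\in T$, a connected subgraph $H'$ of $H$ that contains $T$, and a set $M\subseteq L\cap V(H')$. Only the lines in $M$ receive variables. A *$T$-tree* is a tree in $H'$ that contains $T$.

A *skeleton* is a tree $S$ whose node set $K(S)$ is a subset of $V(H')$. Its edges are arbitrary pairs of nodes and need not be edges of $H'$. A $T$-tree $U$ *realizes* $S$ if $K(S)\subseteq V(U)$ and the paths $U[u,v]$, $uv\in E(S)$, have interiors that are pairwise disjoint and avoid $K(S)$.

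For $t\in T\setminus K(S)$, a *$t$-extension* of $S$ is a skeleton obtained by one of the following operations:

- **(E1)** Join $t$ to a node of $K(S)$.
- **(E2)** Replace an edge $uv$ by the edges $ut$ and $tv$.
- **(E3)** Replace an edge $uv$ by the edges $uw$, $wv$, and $wt$, where $w\in V(H')\setminus(K(S)\cup\{t\})$.

We denote the set of $t$-extensions by $\mathcal{E}(S,t)$. It is nonempty because of (E1).

Replace each edge of $H'$ by two opposite arcs, and write $\delta^-(\ell)$ for the set of arcs entering $\ell$. Let $P(S)$ be the set of all $x\in\mathbb{R}^M$ for which there are nonnegative unit $(u,v)$-flows $f^{uv}$, one for each edge $uv\in E(S)$, such that

$$x_\ell\ \ge\ |\{\ell\}\cap K(S)|+\sum_{uv\in E(S):\ \ell\notin\{u,v\}}f^{uv}(\delta^-(\ell))\qquad\forall\,\ell\in M.\tag{1}$$

Since $H'$ is connected, $P(S)$ is a dominant. Adding slack variables and one variable fixed to 1 gives a description of size $O(|K(S)|\,N)$.

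Now define $Q_0(S)=P(S)$ and, for $j\ge1$,

$$Q_j(S)=P(S)\ \cap\bigcap_{t\in T\setminus K(S)}\operatorname{conv}\Big(\bigcup_{S'\in\mathcal{E}(S,t)}Q_{j-1}(S')\Big).\tag{2}$$

The intersection ranges over the terminal to be added next. The convex hull ranges over the places where a solution may attach it.

**Lemma 3.2.** *If a $T$-tree $U$ realizes $S$, then $\chi^{V(U)\cap M}\in Q_j(S)$ for all $j\ge0$.*

*Proof.* Send $f^{uv}$ along $U[u,v]$. The right-hand side of (1) is then at most 1 for lines in $U$ and 0 for all others. So the vector lies in $P(S)$.

By induction on $j$, it remains to show that $U$ realizes a $t$-extension for every $t\in T\setminus K(S)$. Let $U'$ be the subtree formed by $K(S)$ and the paths $U[u,v]$, $uv\in E(S)$. If $t$ lies in $U'$, it is an interior node of exactly one of these paths, and we apply (E2) to the corresponding edge. Otherwise let $w$ be the first node of $U'$ on the path in $U$ from $t$ to $U'$. If $w\in K(S)$, we apply (E1). If not, $w$ is an interior node of exactly one path $U[u,v]$, and we apply (E3). In each case $U$ realizes the new skeleton. $\square$

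We next bound linear functions on $Q_j(S)$ from below. Let $a\in\mathbb{R}^M_+$ and $\beta>0$, and put $a_v=0$ for all nodes $v\notin M$ of $H'$. In particular, terminals have weight 0. Assume that

$$a(V(U))\ge\beta\ \text{ for every $T$-tree $U$},\qquad a_\ell\ge\beta/k\ \text{ whenever } a_\ell>0.\tag{3}$$

For distinct nodes $u,v$, let $d(u,v)$ be the least weight of the *interior* of a $(u,v)$-path in $H'$. Concatenating paths gives

$$d(u,v)\le d(u,w)+a_w+d(w,v)\tag{4}$$

for distinct $u,v,w$. Call a node $v$ *positive* if $a_v>0$, and a pair $uv$ *positive* if $d(u,v)>0$. The *cost* and the *potential* of a skeleton are

$$c(S)=a(K(S))+\sum_{uv\in E(S)}d(u,v),$$

$$\psi(S)=2\,|\{\text{positive nodes of }S\}|+|\{\text{positive edges of }S\}|.$$

**Lemma 3.3.** *Under assumption (3), the following holds for every skeleton $S$.*

1. *Every $x\in P(S)$ satisfies $a^{\mathsf T}x\ge c(S)$.*
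2. *If $\psi(S)\ge2k-1$, then $c(S)\ge\beta$.*
3. *If $c(S)<\beta$, there is a terminal $t\notin K(S)$ such that $\psi(S')\ge\psi(S)+1$ for all $S'\in\mathcal{E}(S,t)$.*

*Proof.* 1. A unit $(u,v)$-flow dominates a convex combination of $(u,v)$-paths. Hence

$$\sum_{\ell\in M\setminus\{u,v\}}a_\ell\, f^{uv}(\delta^-(\ell))\ge d(u,v).$$

Multiply (1) by $a_\ell$ and sum over $\ell$.

2. The number of positive nodes plus the number of positive edges is at least $\lceil\psi(S)/2\rceil\ge k$. By (3), each of them contributes at least $\beta/k$ to $c(S)$.

3. Suppose that for every terminal $t\notin K(S)$ there is a node $v\in K(S)$ with $d(t,v)=0$. Take a path attaining this value for each such terminal, and a path attaining $d(u,v)$ for each edge $uv$ of $S$. Together with $K(S)$, these paths form a connected subgraph that contains $T$ and has weight at most $c(S)<\beta$. A spanning tree of this subgraph contradicts (3). So there is a terminal $t\notin K(S)$ with

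$$d(t,v)>0\qquad\forall\,v\in K(S).\tag{5}$$

We check all $t$-extensions.

By (5), operation (E1) adds a positive edge, and operation (E2) removes one edge and adds two positive edges. Both increase $\psi$.

Operation (E3) removes $uv$ and adds $uw$, $wv$, and $wt$. There are three cases.

- If $a_w>0$, the node $w$ adds 2 to the potential, while removing $uv$ subtracts at most 1.
- If $a_w=0$ and $d(w,t)>0$, the new edge $wt$ is positive. If $uv$ was positive, then by (4) so is at least one of $uw$ and $wv$.
- If $a_w=0$ and $d(w,t)=0$, then (4) and (5) give $d(u,w)\ge d(u,t)>0$ and $d(v,w)\ge d(v,t)>0$. So two positive edges are added and at most one is removed.

In each case $\psi$ increases by at least 1. $\square$

Let $S_0$ be the skeleton whose only node is $r$, and put

$$Q^k(H',M)=Q_{2k-1}(S_0).$$

**Proposition 3.4.** *The set $Q^k(H',M)$ is a dominant with a description of size $O\big(kN(4kN^2)^{2k-1}\big)$. It contains $\chi^{V(U)\cap M}$ for every $T$-tree $U$, and it satisfies every inequality $a^{\mathsf T}x\ge\beta$ with property (3).*

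*Proof.* Every $T$-tree realizes $S_0$, so the containment follows from Lemma 3.2.

Assume (3). We show by induction on $j$ that $a^{\mathsf T}x\ge\beta$ holds on $Q_j(S)$ whenever $\psi(S)+j\ge2k-1$. If $c(S)\ge\beta$, this follows from $Q_j(S)\subseteq P(S)$ and part 1 of Lemma 3.3. Otherwise part 2 gives $\psi(S)\le2k-2$, so $j\ge1$. Take the terminal $t$ from part 3. Every $S'\in\mathcal{E}(S,t)$ has $\psi(S')+(j-1)\ge2k-1$. By induction, the inequality holds on all these sets $Q_{j-1}(S')$. It therefore holds on their convex hull, which contains $Q_j(S)$. Now take $S=S_0$ and $j=2k-1$.

It remains to bound the size. An extension adds at most two nodes, so every skeleton in the recursion has fewer than $4k$ nodes. For a given $t$, the number of $t$-extensions is at most

$$|K(S)|+(|K(S)|-1)\,|V(H')|\le 4kN.$$

Unfolding (2) thus gives a recursion tree of depth at most $2k-1$ with at most $4kN^2$ children per node. By Lemma 3.1, all sets in it are dominants, and each node contributes $O(kN)$ to the size. $\square$

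For integer inequalities with right-hand side at most $k$, the second condition in (3) is automatic. An inequality of pitch at most $k$ may have up to $k-1$ positive coefficients below $\beta/k$. We handle these by one more disjunction.

A *split* of $J\subseteq L$ is a pair $(J_0,J_1)$ of disjoint sets with union $J$ such that $L\setminus J_0$ is feasible. For example, $(\emptyset,J)$ is a split. Given a split, let $H'$ be the component of $H-J_0$ that contains $T$, let $M=(L\cap V(H'))\setminus J$, and put

$$R(J_0,J_1)=\{x\in\mathbb{R}^L_+\mid x_\ell\ge1\ \ \forall\,\ell\in J_1,\quad x|_M\in Q^k(H',M)\}.$$

For $1\le k\le|L|$, our relaxation is

$$R_k=\bigcap_{J\subseteq L,\ |J|\le k-1}\operatorname{conv}\Big(\bigcup_{(J_0,J_1)\text{ split of }J}R(J_0,J_1)\Big).$$

Since $L$ is feasible, the pitch of a valid inequality never exceeds $|L|$. For $k>|L|$ we therefore set $R_k=R_{|L|}$.

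**Proposition 3.5.**

1. *$P_{\mathrm{LCP}}\subseteq R_k$.*
2. *Every valid inequality of pitch at most $k$ holds on $R_k$.*
3. *$R_1$ is the set of all $x\ge0$ that satisfy the line cut constraints.*

*Proof.* We may assume $k\le|L|$.

1. Let $F$ be feasible and $J\subseteq L$. Then $(J\setminus F,\,J\cap F)$ is a split. The graph $H[V\cup F]$ contains a tree $U$ through all terminals, and $U$ lies in the graph $H'$ of this split. Since $\chi^F|_M\ge\chi^{V(U)\cap M}$, Proposition 3.4 gives $\chi^F\in R(J\setminus F,\,J\cap F)$. Hence $\chi^F\in R_k$.

2. Let $a^{\mathsf T}x\ge\beta$ be valid and of pitch at most $k$. The set

$$J=\{\ell\in L\mid 0<a_\ell<\beta/k\}$$

has at most $k-1$ elements, because any $k$ of them would have coefficient sum below $\beta$. It suffices to prove the inequality on $R(J_0,J_1)$ for each split of this set $J$.

Put $\beta'=\beta-a(J_1)$. If $\beta'\le0$, the inequality follows from $x\ge0$ and $x_\ell\ge1$ on $J_1$. Let $\beta'>0$. For every $T$-tree $U$ in $H'$, the set $V(U)\cap L$ is feasible and contained in $J_1\cup(V(U)\cap M)$. Hence $a(V(U)\cap M)\ge\beta'$. Moreover, each positive coefficient on $M$ is at least $\beta/k\ge\beta'/k$. So $a|_M$ and $\beta'$ satisfy (3). By Proposition 3.4, every $x\in R(J_0,J_1)$ has $a^{\mathsf T}x\ge a(J_1)+\beta'=\beta$.

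3. Line cut constraints have pitch 1, so they hold on $R_1$. Conversely, let $x\ge0$ satisfy them. For $k=1$ only $J=\emptyset$ occurs, and the only $t$-extension of $S_0$ is the edge $rt$. We therefore need, for each $t\in T\setminus\{r\}$, a unit $(r,t)$-flow in $H$ that sends at most $x_\ell$ through each line $\ell$.

Let $L'\subseteq L$ separate $r$ from $t$ in $H$, and let $W$ be the set of stations in the component of $r$ in $H-L'$. Then $L_{\delta(W)}\subseteq L'$, so $x(L')\ge1$. The max-flow min-cut theorem with node capacities yields the flow. $\square$

**Theorem 3.6.** *For every LCP instance of size $N$ and every $k\ge1$, the relaxation $R_k\supseteq P_{\mathrm{LCP}}$ satisfies all valid inequalities of pitch at most $k$. It has a description of size $N^{O(k)}$, and a rational point $x^*$ can be separated from it, or shown to belong to it, in deterministic time $N^{O(k)}\langle x^*\rangle^{O(1)}$. In particular, $k$-separation is solvable in polynomial time for every fixed $k$.*

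*Proof.* The first statement is Proposition 3.5. We may assume $k\le|L|\le N$. At most $(2|L|+1)^{k-1}$ splits occur in the definition of $R_k$. Each set $R(J_0,J_1)$ is the product of some $Q^k(H',M)$ with half-lines. Proposition 3.4 and Lemma 3.1 thus give a description

$$R_k=\{By\mid Ay=b,\ y\ge0\}$$

of size

$$O\big((2|L|+1)^{k-1}\cdot kN\,(4kN^2)^{2k-1}\big)=N^{O(k)}.$$

All constructions are explicit, so the description can be written down in time $N^{O(k)}$.

Apply a polynomial linear programming algorithm to the system $By=x^*$, $Ay=b$, $y\ge0$. If it is solvable, then $x^*\in R_k$, and $x^*$ satisfies all valid inequalities of pitch at most $k$. Otherwise we compute a Farkas certificate $(a,\mu)$ with

$$a^{\mathsf T}B\ge\mu^{\mathsf T}A\qquad\text{and}\qquad a^{\mathsf T}x^*<\mu^{\mathsf T}b.$$

The inequality $a^{\mathsf T}x\ge\mu^{\mathsf T}b$ holds on $R_k$, hence on $P_{\mathrm{LCP}}$, and $x^*$ violates it. Since $R_k$ is a dominant, we have $a\ge0$. $\square$

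By part 3 of Proposition 3.5, the case $k=1$ is separation over the line cut relaxation, as in [6]. By Proposition 2.1, the exponent cannot be reduced to $o(k)$ under ETH. The formulation is large even for small $k$, and we make no claim about its practical efficiency.

## 4 Polyhedral Analysis

The relaxation $R_k$ implies the line partition inequalities with at most $k+1$ parts. For those with more parts, the method of [5] can be run alongside ours. Already $R_2$ implies all facets with coefficients in $\{0,1,2\}$ and right-hand side 2, the class studied by Balas and Ng [2].

We now show that the inequalities of Theorem 3.6 do not follow from partitions, from directing the lines, or from small terminal sets. For a root $r\in T$, we write a directed relaxation of the type used in [5] on the graph $H$. Let $D_r$ be the set of all $x$ for which there are capacities $y_{v\ell}\ge0$ on the arcs from stations to lines with two properties:

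- $\sum_v y_{v\ell}\le x_\ell$ for every line $\ell$;
- for each $t\in T\setminus\{r\}$, the capacities admit a unit $(r,t)$-flow.

Arcs from lines to stations are uncapacitated.

**Proposition 4.1.** *For all integers $k,q\ge2$ and every $\varepsilon>0$, there is an instance with $T=V$ in which $x(L)\ge k$ defines a facet of $P_{\mathrm{LCP}}$, together with a point $x^*\in[0,1]^L$ with $x^*(L)\le1+\varepsilon$ that has the following properties.*

1. *It satisfies all line cut constraints and all line partition inequalities.*
2. *It lies in $D_r$ for every $r\in T$.*
3. *It satisfies every inequality with nonnegative coefficients that is valid for connecting some set of at most $q$ terminals.*

*Proof.* Let $n>q(k-1)+k$. Take a station $o$ and a station $s_I$ for each $I\subseteq\{1,\dots,n\}$ with $|I|=k-1$. For $i=1,\dots,n$, line $i$ starts in $o$ and visits all $s_I$ with $i\notin I$ in some order. Let $G$ be the union of these paths.

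A set of lines is feasible exactly if it is contained in no set $I$, that is, if it has at least $k$ elements. So $x(L)\ge k$ is valid. The incidence vectors of the $k$-element sets span an affine space of dimension $n-1$, and $\chi^L$ lies outside it. Hence the inequality defines a facet.

Put $x^*_i=1/(n-q(k-1))$ for all $i$, and choose $n$ so large that $x^*(L)\le1+\varepsilon$. Each station is missed by at most $k-1$ lines. For any set of at most $q$ stations, the lines that visit all of them therefore have total value at least 1. Thus $x^*$ dominates a convex combination of single lines that connect these stations, which proves 3.

For 2, put $y_{r\ell}=x^*_\ell$ for the lines through $r$, and set all other capacities to 0. Route the flow to $t$ over the lines that visit both $r$ and $t$. No transfer between lines is needed.

For 1, let $V_1,\dots,V_m$ be a partition with $m\ge2$ and $o\in V_1$. Every line visits $V_1$, so the left-hand side of the line partition inequality equals

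$$\sum_{j=2}^m x^*(\{\ell\in L\mid \ell\text{ visits }V_j\})\ \ge\ m-1.$$

The case $m=2$ gives the line cut constraints. $\square$

With unit costs, these three families together give a lower bound of at most $1+\varepsilon$ on such an instance. The relaxation $R_k$ gives the optimal value $k$.

Finally, we consider Chvátal closures. Let $P^{(0)}=R_1\cap[0,1]^L$, and let $P^{(i+1)}$ be the set of all $x$ with

$$a^{\mathsf T}x\ge\big\lceil\min\{a^{\mathsf T}y\mid y\in P^{(i)}\}\big\rceil\qquad\forall\,a\in\mathbb{Z}^L.$$

Bienstock and Zuckerberg [4] showed that inequalities of bounded pitch approximate these closures for covering problems, see also [11]. We include their argument in the form that we need. Minima of vectors are taken componentwise.

**Lemma 4.2.** *Let $\gamma=1+1/k$ and $x\in R_k$. Then $\min\{\gamma^ix,\mathbf 1\}\in P^{(i)}$ for all $i\ge0$.*

*Proof.* We first show by induction that $P^{(i)}$ is closed under increasing coordinates up to 1, and that vectors $a\ge0$ suffice to define $P^{(i+1)}$ within the unit cube. The first property is clear for $i=0$. Suppose it holds for $i$. Let $a\in\mathbb{Z}^L$ be negative exactly on $I$, and let $a^+$ be its positive part. The minimum of $a$ over $P^{(i)}$ equals the minimum of $a^+$ plus the integer $a(I)$. So the inequality for $a$ follows from the one for $a^+$ and the upper bounds. This gives the second property for $i$, and with it the first for $i+1$.

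We now prove the lemma by induction on $i$. It holds for $i=0$, since $x$ satisfies the line cut constraints and truncation at 1 preserves them. Let $y=\min\{\gamma^ix,\mathbf 1\}\in P^{(i)}$ and $z=\min\{\gamma^{i+1}x,\mathbf 1\}$. Take $a\in\mathbb{Z}^L_+$, and let $\alpha$ be its minimum over $P^{(i)}$. Put

$$J=\{\ell\in L\mid z_\ell=1\},\qquad \beta=\lceil\alpha\rceil-a(J),$$

and let $a'$ arise from $a$ by setting the entries in $J$ to 0. We must show that $a'^{\mathsf T}z\ge\beta$, and we may assume $\beta\ge1$. Outside $J$ we have $z_\ell=\gamma y_\ell\ge x_\ell$.

The inequality with coefficients $a'$ and right-hand side $\beta$ is valid for $P_{\mathrm{LCP}}$. If $\beta\le k$, it has pitch at most $k$, so $a'^{\mathsf T}z\ge a'^{\mathsf T}x\ge\beta$. If $\beta\ge k+1$, then $a'^{\mathsf T}y\ge\alpha-a(J)>\beta-1$, and therefore

$$a'^{\mathsf T}z\ge(1+1/k)(\beta-1)\ge\beta.\qquad\square$$

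**Corollary 4.3.** *Fix an integer $i\ge1$ and $0<\varepsilon\le1$. In polynomial time one can compute a lower bound on the optimal value of LCP that is at least*

$$\frac1{1+\varepsilon}\,\min\{C^{\mathsf T}x\mid x\in P^{(i)}\}.$$

*Proof.* Let $k=\lceil2i/\varepsilon\rceil$, so that $(1+1/k)^i\le e^{\varepsilon/2}\le1+\varepsilon$. Minimize $C^{\mathsf T}x$ over the description of $R_k$ from Theorem 3.6. The result is a lower bound because $P_{\mathrm{LCP}}\subseteq R_k$. By Lemma 4.2 and $C\ge0$, a minimizer yields a point of $P^{(i)}$ whose cost is at most $1+\varepsilon$ times as large. $\square$
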